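# A Telescoping Proof That γ-Boost Minimizes the Tail Constant in the Light-Tailed M/G/1

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stable M/G/1 queue with light-tailed (class I) job sizes, the best scheduling policies have response time tail $\mathbf P[T>t]\sim Ce^{-\gamma t}$. Yu and Scully showed that when job sizes are known, their policy $\gamma$-Boost is strongly tail-optimal, in the sense that it minimizes the tail constant $C$. Their proof passes through a batch scheduling problem and a family of auxiliary queues that serve jobs before they arrive.

We give a short proof that needs neither. One telescoping sum and one application of Campbell's formula give a lower bound for every steady-state policy, including policies that preempt, idle, or see the future. A tagged job argument shows that $\gamma$-Boost attains this bound. When the scheduler sees only job labels, the same argument proves optimality among nonpreemptive policies.

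## 1 Introduction, prior proofs, and key idea

Latency targets are usually promises about how rarely a job is very late. A scheduler should therefore keep $\mathbf P[T>t]$ small for large $t$, where the *response time* $T$ is the time a job spends in the system. Yu and Scully [12] solved the asymptotic form of this problem for the light-tailed M/G/1 with known job sizes. This paper gives a simpler proof of their main theorem.

### 1.1 Background on tail constants

With light-tailed job sizes, First-Come First-Served (FCFS) has an exponential tail whose decay rate $\gamma$ is the best possible [4]. What remains is to minimize the *tail constant*

$$C_\pi=\lim_{t\to\infty}e^{\gamma t}\,\mathbf P[T_\pi>t]$$

over policies $\pi$. The Nudge policy [7] showed that FCFS is not the minimizer. The minimizer is *$\gamma$-Boost* [12]. It gives a job of size $s$ the *boost* $b_\gamma(s)$ defined by

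$$e^{-\gamma b_\gamma(s)}=1-e^{-\gamma s},\tag{1}$$

and it serves jobs in order of *boosted arrival time*, meaning arrival time minus boost.

We call $\pi$ *strongly tail-optimal* if $C_\pi$ exists, is finite, and satisfies

$$C_\pi\le\limsup_{t\to\infty}e^{\gamma t}\,\mathbf P[T_{\pi'}>t]\qquad\text{for every policy }\pi'.$$

Yu and Scully phrase the property as $\limsup_{t}\mathbf P[T_\pi>t]/\mathbf P[T_{\pi'}>t]\le1$, and they work under the convention that tail constants exist [12, Section 2.1]. Under that convention the two formulations agree. Without it, the ratio formulation can fail for $\gamma$-Boost (Appendix B).

### 1.2 Obstacle: bounding every policy at once

The hard half of the theorem is the lower bound, because an arbitrary policy has no structure to analyze. The proof in [12] has four steps:

- Solve a batch scheduling problem with costs $e^{\theta T}$ by an interchange argument.
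- Transfer the solution to the M/G/1 using busy periods and renewal-reward theory.
- Analyze the resulting "cheating" queue, in which jobs may be served before they arrive.
- Let $\theta\uparrow\gamma$, with a cheating policy that changes as $\theta$ does.

The later work we know of aims at other settings. Harlev, Yu, and Scully [8] handle unknown and partly known sizes using Gittins indices with a negative discount rate, and they recover $\gamma$-Boost as a special case. Yu et al. [11] study multiple servers, and Charlet and Van Houdt [6] study schedulers that do not use arrival times.

### 1.3 Key idea: sum over the jobs boosted past time 0

Call a job *early* if its boosted arrival time is negative. This depends only on the input, so it makes sense under any policy. After time $0$, the server owes the early jobs at least $W+V$ units of work. Here $W$ is the stationary work at time $0$, and $V$ is the total size of the early jobs yet to arrive.

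Let $S_i$ and $D_i$ be job $i$'s size and departure time. In whatever order the early jobs finish, a telescoping sum gives

$$\sum_{i\text{ early}}e^{\theta D_i}\bigl(1-e^{-\theta S_i}\bigr)\ \ge\ e^{\theta(W+V)}-1 .$$

By (1), for $0<\theta<\gamma$ the left side has mean at most $(\lambda/\theta)\,\mathbf E[e^{\theta T_\pi}]$, where $\lambda$ is the arrival rate. Letting $\theta\uparrow\gamma$ gives the optimal constant. This replaces all four steps above.

The inequality is an exponential relative of Queyranne's subset inequalities for single-machine scheduling [10], and it is in the spirit of conservation laws for the achievable region [3]. Our contribution is to apply it to the early jobs of a stationary queue, where this one subset suffices. The quantity $V$ is Yu and Scully's *crossing work*. They use it to analyze Boost, and we observe that it constrains every other policy too.

### 1.4 Contributions

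After setting up the model (Section 2), we do the following.

- (Section 3) We compute Boost's tail constant. The argument is a shortened form of the tagged job analysis of [12], carried out on tail probabilities so that it also proves the limit exists.
- (Section 4) We prove a nonasymptotic lower bound on $\mathbf E[e^{\theta T_\pi}]$ for every steady-state policy. This is the new step.
- (Section 5) We deduce that $\gamma$-Boost is strongly tail-optimal when sizes are known, and optimal among nonpreemptive policies when only labels are known.

The appendices reconcile our statement with the wording of [12]. The main proof does not use them.

## 2 Model and Boost policies

Jobs arrive at the points $a_i$ of a rate $\lambda$ Poisson process on $\mathbb R$. Job $i$ has a label $L_i$ and a size $S_i>0$, and these pairs are i.i.d. copies of $(L,S)$, independent of the arrival times. The case $L=S$ is the *full-information* setting.

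We assume that $\lambda\mathbf E[S]<1$ and that $S$ is *class I*. This means that $\theta^*=\sup\{\theta:\mathbf E[e^{\theta S}]<\infty\}$ is positive and $\mathbf E[e^{\theta S}]\to\infty$ as $\theta\uparrow\theta^*$. There is then a unique $\gamma\in(0,\theta^*)$ with

$$\lambda\bigl(\mathbf E[e^{\gamma S}]-1\bigr)=\gamma.\tag{2}$$

### 2.1 The tail of the work

The work at time $0$ under a non-idling server is

$$W=\sup_{x\ge0}\Bigl(\sum_{i:\,-x\le a_i<0}S_i-x\Bigr).\tag{3}$$

The classical Cramér–Lundberg theorem [1, Section XIII.5] states that

$$e^{\gamma t}\,\mathbf P[W>t]\to C_W\in(0,\infty)\qquad\text{as }t\to\infty.\tag{4}$$

For any $X\ge0$ and $0<\theta<\gamma$,

$$\frac{\gamma-\theta}{\theta}\bigl(\mathbf E[e^{\theta X}]-1\bigr)=\int_0^\infty(\gamma-\theta)e^{-(\gamma-\theta)t}\cdot e^{\gamma t}\,\mathbf P[X>t]\,dt .$$

The right side is an average of $e^{\gamma t}\mathbf P[X>t]$ whose weight moves to infinity as $\theta\uparrow\gamma$. Hence

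$$\lim_{\theta\uparrow\gamma}\frac{\gamma-\theta}{\gamma}\mathbf E[e^{\theta W}]=C_W,\qquad
\limsup_{\theta\uparrow\gamma}\frac{\gamma-\theta}{\gamma}\mathbf E[e^{\theta X}]\le\limsup_{t\to\infty}e^{\gamma t}\,\mathbf P[X>t].\tag{5}$$

### 2.2 Which policies we allow

A policy allocates a unit-rate server among jobs that have arrived. It may preempt, share the server, idle, randomize, and use the entire future input. Job $i$ departs at time $D_i$ and has response time $T_i=D_i-a_i$.

We require only steady state: response times are finite, and the arrival process with marks $(L_i,S_i,T_i)$ is stationary. Write $(L,S,T_\pi)$ for the marks of a typical job. Campbell's formula [2, Chapter 1] states that for measurable $f\ge0$,

$$\mathbf E\Bigl[\sum_i f(a_i,L_i,S_i,T_i)\Bigr]=\lambda\,\mathbf E\Bigl[\int_{\mathbb R}f(a,L,S,T_\pi)\,da\Bigr].\tag{6}$$

### 2.3 Boost and crossing work

A *boost function* $b$ maps labels to $[0,\infty)$. Write $B=b(L)$ and $B_i=b(L_i)$. Job $i$'s boosted arrival time is $\tau_i=a_i-B_i$, and the job is *early* if $\tau_i<0$. Ties have probability zero.

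A *Boost* policy serves one job at a time and never idles while work is present. After each completion it picks the job present with the least $\tau_i$, and it preempts a job only in favor of one with smaller $\tau_i$. This covers the preemptive, nonpreemptive, and intermediate versions in [12].

For $0<\theta\le\gamma$, let

$$m_\theta(l)=\mathbf E[e^{\theta S}\mid L=l],\qquad b_\theta(l)=\frac1\theta\log\frac{m_\theta(l)}{m_\theta(l)-1}.$$

The policy *$\gamma$-Boost* uses $b=b_\gamma$, which agrees with (1) when $L=S$. Since $x\log(1+1/x)\le1$ for $x>0$,

$$b_\theta(l)\,\bigl(m_\theta(l)-1\bigr)\le1/\theta.\tag{7}$$

For a nonnegative function $h$ of the label, let $A_h=\sum_iS_i\,\mathbf 1(0\le a_i<h(L_i))$. This depends only on arrivals from time $0$ on, so it is independent of $W$. The exponential formula for Poisson processes [9, Section 3.2] gives

$$\mathbf E[e^{\theta A_h}]=\exp\bigl(\lambda\,\mathbf E[h(L)(e^{\theta S}-1)]\bigr).\tag{8}$$

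We use three such sums, where $u>0$:

- The *crossing work* $V=A_b$ comes from early jobs that arrive after time $0$.
- $V_u=A_{\min\{b,u\}}$ is the part of $V$ that arrives before time $u$.
- $U_u=A_{b+u}$ comes from jobs that arrive after time $0$ and have $\tau_i<u$.

Thus $V_u\le V\le U_u$.

## 3 Computing Boost's tail constant

**Theorem 3.1** (cf. [12, Theorem 3.1]). *If $\mathbf E[B(e^{\gamma S}-1)]<\infty$, then every version of Boost satisfies*

$$\lim_{t\to\infty}e^{\gamma t}\,\mathbf P[T_{\rm Boost}>t]=C_W\,\mathbf E[e^{\gamma(S-B)}]\,\mathbf E[e^{\gamma V}]<\infty.$$

### 3.1 Approach: bounding a tagged job's response time

Because arrivals are Poisson, a typical job can be represented as an extra *tagged* job, with an independent pair $(L,S)$, inserted into the stationary input. Fix $u>0$. The other jobs are stationary and independent of $(L,S)$, so we may place the time origin so that the tagged job arrives at

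$$\beta=\min\{B,u\}.$$

Its boosted arrival time is then at most $0$, with equality when $B\le u$. Let $T$ be its response time and $D=\beta+T$ its departure time. We compute $W,V,V_u,U_u$ from the other jobs only, so $W$, $(V,V_u,U_u)$, and $(L,S)$ are mutually independent.

**Lemma 3.2.** *Under every version of Boost:*

*(a) $T\le W+U_u+S$.*

*(b) If $W>u$, then $T\le W+V+S-\beta$.*

*(c) If $W>u$ and $B\le u$, then $T\ge W+V_u+S-B$.*

*Proof.* Let $J$ be a set of jobs of the form $\{\tau_i\le c\}$ or $\{\tau_i<c\}$. By the definition of Boost, once the server is serving a job in $J$, it keeps serving jobs in $J$ until none is present. We apply this three times.

(a) Take $J=\{\tau_i\le u\}$. Every job present at time $\beta$ is in $J$, including the tagged job. So the server works on $J$ throughout $[\beta,D]$. After time $0$, these jobs need only $W+U_u+S$ service in total.

(b) Take $J=\{\tau_i\le0\}$. The jobs that arrived before time $0$ are in $J$. One of them is in service at time $0$, and they cannot all finish before time $W>\beta$. From time $\beta$ on, the tagged job is present. So the server works on $J$ throughout $[0,D]$, which gives $D\le W+V+S$.

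(c) Take $J=\{\tau_i<0\}$, which excludes the tagged job. This set has work $W$ at time $0$ and gains $V_u$ more before time $u<W$. So it occupies the server until at least time $W+V_u$, which gives $D\ge W+V_u+S$. ∎

### 3.2 From response time bounds to tails

We use the exponential form of Breiman's lemma [5]. If $X\in[-\infty,\infty)$ is independent of $W$ and $\mathbf E[e^{\gamma X}]<\infty$, then

$$e^{\gamma t}\,\mathbf P[W+X>t]\to C_W\,\mathbf E[e^{\gamma X}],\qquad e^{\gamma t}\,\mathbf P[X>t]\to0.\tag{9}$$

Both limits follow from dominated convergence. The first quantity is $\mathbf E[e^{\gamma X}g(t-X);\,X>-\infty]$, where $g(x)=e^{\gamma x}\mathbf P[W>x]$ is bounded on $\mathbb R$ and tends to $C_W$ by (4). The second is at most $\mathbf E[e^{\gamma X};\,X>t]$.

*Proof of Theorem 3.1.* Define

$$\overline X=V+S-\beta,\qquad
\underline X=\begin{cases}V_u+S-B&\text{if }B\le u,\\-\infty&\text{otherwise,}\end{cases}
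\qquad R=u+U_u+S.$$

All three are independent of $W$. By (2), (8), and the hypothesis, each has a finite exponential moment of order $\gamma$.

We apply Lemma 3.2. If $W>u$, then $W+\underline X\le T\le W+\overline X$. If $W\le u$, then both $T$ and $W+\underline X$ are at most $R$. Therefore

$$\mathbf P[W+\underline X>t]-\mathbf P[R>t]\ \le\ \mathbf P[T>t]\ \le\ \mathbf P[W+\overline X>t]+\mathbf P[R>t].$$

By (9), every limit point of $e^{\gamma t}\mathbf P[T>t]$ lies between

$$C_W\,\mathbf E[e^{\gamma V_u}]\,\mathbf E[e^{\gamma(S-B)};\,B\le u]
\qquad\text{and}\qquad
C_W\,\mathbf E[e^{\gamma V}]\,\mathbf E[e^{\gamma(S-\min\{B,u\})}].\tag{10}$$

The law of $T$ does not depend on $u$. As $u\to\infty$, monotone and dominated convergence send both expressions to the claimed constant. ∎

## 4 A lower bound for every policy

In this section the policy $\pi$ is arbitrary. Boosts serve only to decide which jobs are early.

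**Theorem 4.1.** *Let $L=S$ and $b=b_\gamma$. For every steady-state policy $\pi$ and every $\theta\in(0,\gamma)$,*

$$\mathbf E[e^{\theta T_\pi}]\ \ge\ \frac\theta\lambda\Bigl(\mathbf E[e^{\theta W}]\,\mathbf E[e^{\theta V}]-1\Bigr).\tag{11}$$

The theorem follows by taking the mean of a sample-path inequality.

**Lemma 4.2.** *For any policy, any boost function, and any $\theta>0$,*

$$\sum_{i\text{ early}}e^{\theta D_i}\bigl(1-e^{-\theta S_i}\bigr)\ \ge\ e^{\theta(W+V)}-1.\tag{12}$$

*Proof.* Let $p_i\le S_i$ be the service that job $i$ receives after time $0$. Jobs arriving in $[-x,0)$ are early, and together they receive at most $x$ service before time $0$. Early jobs arriving later receive all their service after time $0$. So by (3),

$$\sum_{i\text{ early}}p_i\ge W+V.$$

Take any $n$ early jobs with $p_i>0$, and number them $1,\dots,n$ in order of departure. Let $P_k=p_1+\dots+p_k$ and $P_0=0$. The server does at least $P_k$ work during $[0,D_k]$, so $D_k\ge P_k$. Hence

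$$\sum_{k=1}^ne^{\theta D_k}\bigl(1-e^{-\theta S_k}\bigr)
\ge\sum_{k=1}^ne^{\theta P_k}\bigl(1-e^{-\theta p_k}\bigr)
=\sum_{k=1}^n\bigl(e^{\theta P_k}-e^{\theta P_{k-1}}\bigr)
=e^{\theta P_n}-1.$$

Now take the supremum over all such finite sets of jobs. ∎

*Proof of Theorem 4.1.* By (1) and $\theta<\gamma$,

$$1-e^{-\theta S_i}\le1-e^{-\gamma S_i}=e^{-\gamma B_i}\le e^{-\theta B_i}.$$

So job $i$'s term in (12) is at most $e^{\theta(D_i-B_i)}=e^{\theta T_i}e^{\theta(a_i-B_i)}$. Taking means and applying (6),

$$\mathbf E[e^{\theta(W+V)}]-1
\le\mathbf E\Bigl[\sum_{i:\,a_i<B_i}e^{\theta T_i}e^{\theta(a_i-B_i)}\Bigr]
=\lambda\,\mathbf E\Bigl[e^{\theta T_\pi}\int_{-\infty}^{B}e^{\theta(a-B)}\,da\Bigr]
=\frac\lambda\theta\,\mathbf E[e^{\theta T_\pi}].$$

Since $W$ and $V$ are independent, this is (11). ∎

## 5 Proof that γ-Boost is optimal

**Theorem 5.1** (cf. [12, Theorem 5.1]). *Consider a stable M/G/1 with class I job sizes and any label-size distribution $(L,S)$. Let*

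$$C^*=C_W\,\bigl(\mathbf E[e^{\gamma S}]-1\bigr)\exp\bigl(\lambda\,\mathbf E[b_\gamma(L)(e^{\gamma S}-1)]\bigr).$$

*(a) Every version of $\gamma$-Boost has tail constant $C^*<\infty$.*

*(b) If $L=S$, then every steady-state policy $\pi$ satisfies*

$$\limsup_{t\to\infty}e^{\gamma t}\,\mathbf P[T_\pi>t]\ \ge\ \liminf_{\theta\uparrow\gamma}\frac{\gamma-\theta}{\gamma}\,\mathbf E[e^{\theta T_\pi}]\ \ge\ C^*.\tag{13}$$

*In particular, $\gamma$-Boost is strongly tail-optimal in the full-information setting.*

*Proof.* Take $b=b_\gamma$. By (2) and (8),

$$C^*=\frac\gamma\lambda\,C_W\,\mathbf E[e^{\gamma V}].$$

(a) By (7), $\mathbf E[B(e^{\gamma S}-1)]\le1/\gamma$, so Theorem 3.1 applies. Its constant is $C^*$ because

$$\mathbf E[e^{\gamma(S-B)}]=\mathbf E\bigl[m_\gamma(L)\,e^{-\gamma b_\gamma(L)}\bigr]=\mathbf E[m_\gamma(L)-1]=\frac\gamma\lambda.$$

(b) The first inequality follows from (5). For the second, multiply (11) by $(\gamma-\theta)/\gamma$ and let $\theta\uparrow\gamma$. By (5) and monotone convergence, the right side tends to $(\gamma/\lambda)\,C_W\,\mathbf E[e^{\gamma V}]=C^*$. ∎

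Yu and Scully also express $C^*$ as a limit involving their cheating queues. Optimality no longer depends on that identity, but we prove it in Appendix A for completeness.

They further conjecture that with partial information, $C^*$ is optimal among nonpreemptive policies that use only labels and arrival times [12, Section 5]. Under such a policy, a job's start time is chosen without seeing its size. So its waiting time $Q=T_\pi-S$ is conditionally independent of $S$ given $L$, and this is all our argument needs. We make no claim of priority here, since [8] also treats partial information.

**Corollary 5.2.** *For any label-size distribution, (13) holds for every steady-state nonpreemptive policy under which $Q$ and $S$ are conditionally independent given $L$.*

*Proof.* Take $b=b_\gamma$ and $\theta\in(0,\gamma)$. As before, $1-1/m_\theta(L)\le1-1/m_\gamma(L)=e^{-\gamma B}\le e^{-\theta B}$. By (6), the left side of (12) has mean

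$$\frac\lambda\theta\,\mathbf E\bigl[e^{\theta(Q+B)}(e^{\theta S}-1)\bigr]
=\frac\lambda\theta\,\mathbf E\bigl[e^{\theta(Q+B)}(m_\theta(L)-1)\bigr]
\le\frac\lambda\theta\,\mathbf E\bigl[e^{\theta Q}m_\theta(L)\bigr]
=\frac\lambda\theta\,\mathbf E[e^{\theta T_\pi}].$$

So (11) holds, and (13) follows as in Theorem 5.1. ∎

## 6 Conclusion

Both halves of the theorem come from the same quantity, $W+V$. Every policy owes the early jobs at least this much work after time $0$. When the backlog is large, it is also essentially the work that Boost performs ahead of a job whose boosted arrival time is $0$. The proof explains the optimal boost as well: by (1), $e^{-\gamma b_\gamma(s)}$ is the weight that makes a sum of exponentials of departure times telescope.

Lemma 4.2 uses no probabilistic assumptions, and Campbell's formula needs only stationarity. The method may therefore be useful for non-Poisson arrivals, where one would need to handle the dependence between $W$ and $V$.

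## Appendix A. Recovering the cheating formula for the optimal constant

The system *$\theta$-Cheat* of [12] takes each busy period of the ordinary queue and serves its jobs back to back from the start of that period. It serves them in order of $a_i-b_\theta(L_i)$, whether or not they have arrived.

**Proposition A.1.** *For any label-size distribution,*

$$\lim_{\theta\uparrow\gamma}\frac{\gamma-\theta}{\gamma}\,\mathbf E[e^{\theta T_{\theta\text{-Cheat}}}]=C^*.$$

*Proof.* Take $b=b_\theta$. We first check that the bounds of Lemma 3.2 hold for $\theta$-Cheat. Let $\sigma\le\beta$ be the start of the tagged job's busy period.

- If $\sigma\ge0$, then $D\le\beta+V+S$.
- If $\sigma<0$, then the jobs arriving in $[\sigma,0)$ have total size $W-\sigma$, so $D\le W+V+S$.

These give (a). If $W>u$, then $\sigma<0$, which gives (b). In that case the busy period also contains every arrival in $[0,u)$. When $B\le u$, all of its early jobs precede the tagged job, which gives (c). Consequently,

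$$\mathbf E[e^{\theta T}]\ \ge\ \mathbf E[e^{\theta W};\,W>u]\ \mathbf E[e^{\theta V_u}]\ \mathbf E[e^{\theta(S-B)};\,B\le u],$$

$$\mathbf E[e^{\theta T}]\ \le\ \mathbf E[e^{\theta W}]\ \mathbf E[e^{\theta V}]\ \mathbf E[e^{\theta(S-\min\{B,u\})}]+\mathbf E[e^{\theta(u+U_u+S)}].$$

Choose $u$ with $\mathbf P[b_\gamma(L)=u]=0$, and let $\theta\uparrow\gamma$. Then $b_\theta(L)\to b_\gamma(L)$ almost surely. Each expectation not involving $W$ converges to its finite value at $\theta=\gamma$. For the moments of $V$, $V_u$, and $U_u$, this follows from (7), (8), and dominated convergence. For the tagged job's factors, it follows from domination by $e^{\gamma S}$.

By (5), after multiplication by $(\gamma-\theta)/\gamma$, the two bounds therefore converge to the two expressions in (10) with $b=b_\gamma$. Both of these tend to $C^*$ as $u\to\infty$. ∎

## Appendix B. Competitors with no tail constant

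We show that the $\limsup$ over $t$ in (13) cannot be replaced by a $\liminf$. So the ratio formulation of strong tail optimality needs a convention such as the one recalled in Section 1.1.

**Proposition B.1.** *Let $L=S=1$ and $0<\lambda<1$. There is a steady-state nonpreemptive policy $\pi$ with*

$$\limsup_{t\to\infty}\frac{\mathbf P[T_{\gamma\text{-Boost}}>t]}{\mathbf P[T_\pi>t]}>1.$$

*Proof.* All boosts are equal, so $\gamma$-Boost is FCFS. Number the jobs in arrival order, and let $F_i$ be job $i$'s response time under FCFS. Then $F_{i+1}=(F_i-G_i)^++1$, where the gap $G_i=a_{i+1}-a_i$ is exponential with rate $\lambda$ and independent of $F_i$.

For an even integer $n\ge2$, call $(i,i+1)$ an *$n$-pair* if

$$F_i\in(n+\tfrac12,\,n+1]\qquad\text{and}\qquad F_{i+1}\in(n,\,n+\tfrac12].$$

These intervals are all disjoint, so no job belongs to two pairs. Since $F_{i+1}>2$, FCFS serves the two jobs back to back, and both are present when the first starts. Let $\pi$ be FCFS with every pair swapped.

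Swapping an $n$-pair moves job $i$'s response time into $(n+\frac32,n+2]$ and job $(i+1)$'s into $(n-1,n-\frac12]$. So one fewer response time exceeds $n$, and no other even threshold is affected. Hence for even $n\ge2$,

$$\mathbf P[T_\pi>n]=\mathbf P[F_i>n]-\mathbf P[(i,i+1)\text{ is an }n\text{-pair}].$$

An $n$-pair occurs whenever $F_i\in(n+\frac12,n+\frac34]$ and $G_i\in[\frac54,\frac32]$. By Theorem 5.1(a), this event has probability asymptotic to $\delta\,C^*e^{-\gamma n}$, where

$$\delta=\bigl(e^{-\gamma/2}-e^{-3\gamma/4}\bigr)\bigl(e^{-5\lambda/4}-e^{-3\lambda/2}\bigr)\in(0,1).$$

Along even integers, the ratio in the statement therefore has lower limit at least $1/(1-\delta)>1$. ∎
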